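# The Exact Worst-Case Complexity of Exploration with a Map

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent has to find a goal state in an unknown, strongly connected state space with deterministic actions. For state spaces with $n$ states and no duplicate actions, Koenig and Simmons showed that no uninformed search algorithm improves on the $O(n^3)$ worst-case complexity of zero-initialized Q-learning by more than a constant factor. We replace this statement with an exact one for state spaces without duplicate actions or self-loops. For every number of states and every bound on the number of actions, we determine the smallest number of action executions that a deterministic uninformed search algorithm can guarantee. This number is attained by always moving to a closest unexplored action, however ties are broken. As a function of $n$ alone, it equals $(n^3-n)/6$. The worst-case complexity of Q-learning on these state spaces is strictly larger for every $n\ge5$, asymptotically by a factor between $\pi^2/6$ and $2$.

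## Introduction

Suppose that an agent is placed in an unknown state space and has to reach a goal state. The agent is **uninformed**: the only way for it to learn where an action leads is to execute the action. We ask how many action executions (steps) it needs in the worst case, and which algorithm minimizes this number.

[Koenig and Simmons, 1993a] answered the question up to a constant factor. They gave a state space with $n$ states in which every uninformed algorithm can be forced to take $(n^3-n)/6$ steps. Zero-initialized Q-learning [Watkins, 1989], which learns no map, needs $O(n^3)$ steps if there are no duplicate actions [Koenig and Simmons, 1993b] [Koenig and Simmons, 1996]. Hence a map cannot lower the big-O worst-case complexity, although they also showed that it helps in particular domains. This leaves open what the optimal worst-case complexity is and whether Q-learning attains it.

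Work on traversing unknown directed graphs has concentrated on the deficiency $d$, the number of edges that must be added to make the graph Eulerian [Deng and Papadimitriou, 1999] [Albers and Henzinger, 2000]. [Fleischer and Trippen, 2005] achieve a competitive ratio of $O(d^8)$, and [Kwek, 1997] traverses a graph with $e$ edges in at most $\min(en,\,dn^2+e)$ steps. Extremal bounds for tours of a *known* directed graph are studied in [Ahlgren et al.]. To our knowledge, not even the leading coefficient of the optimal complexity of uninformed search has been determined.

We analyze the **greedy algorithm**, which always moves to a closest unexplored action. The algorithm is not new. [Koenig and Simmons, 1993a] describe it as the behavior that model-based reinforcement learners try to approximate, and [Koenig and Smirnov, 1996] show that it is not worst-case optimal on bi-directed graphs.

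In the following, we prove that it is optimal among deterministic algorithms, down to the last step, on directed state spaces without duplicate actions or self-loops. This holds for every number of states and every bound on the number of actions. The lower bound is a direct adaptation of the example of Koenig and Simmons, and our main contribution is the matching upper bound. We then show that Q-learning can need at least $(\pi^2/36-o(1))\,n^3$ steps in their example. Thus, planning with a map improves on Q-learning even in the worst case.

## Notation and Assumptions

We use the model of [Koenig and Simmons, 1993a]. A **domain** consists of a strongly connected state space $S$ with $n\ge2$ states and deterministic actions, a start state, and a non-empty set of goal states. The agent recognizes its current state, sees the names of the actions available there, and knows whether the state is a goal. The first execution of an action is its **exploration**.

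Except in Theorem 3, there are no **duplicate actions** (two actions of one state with the same successor) and no **self-loops** (actions that leave the state unchanged). We can therefore write an action as a pair $(s,v)$, with **tail** $s$ and **head** $v$.

The worst case is taken over all domains with $n$ states and at most $e$ actions, all ways of naming the actions, and all ways of breaking ties that an algorithm leaves open. Every state has an action, so $e\ge n$. We write $k=e-n$.

Consider the list that contains $n-b$ copies of $b$ for $b=2,\dots,n-1$. It has $\binom{n-1}{2}$ entries. Let $V(n,e)$ be $n-1$ plus the sum of its $k$ largest entries, or of all entries if there are fewer than $k$. Explicitly,

$$
V(n,e)=\begin{cases}(n^3-n)/6 & \text{if } k\ge\binom{n-1}{2},\\[2pt] n-1+k(n-w)+\binom{w+1}{3} & \text{otherwise,}\end{cases}\tag{1}
$$

where $w\in\{1,\dots,n-2\}$ is determined by $\binom w2\le k<\binom{w+1}2$. The first case is the sum $\sum_{b=1}^{n-1}b(n-b)$. In the second case, all $k$ entries are at least $n-w$, and their total excess over $n-w$ is $\sum_{j<w}j(w-j)=\binom{w+1}3$.

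## The Greedy Algorithm

The greedy algorithm is shown in Figure 1. It knows neither $n$ nor $e$, and it needs at most one breadth-first search of its map per exploration.

```
The map is empty at first. Ties in lines 2 and 3 are arbitrary.
1. Stop if the current state is a goal state.
2. Follow a shortest path in the map to a closest state that has an
   unexplored action. (The path may be empty.)
3. Execute an unexplored action there and add its effect to the map.
4. Repeat from line 1.
```

Figure 1: The greedy algorithm

We call the path in line 2 a **route**. Let $Y$ be the set of states whose actions have all been explored. It contains no goal state. A shortest path from the current state to $S\setminus Y$ uses only explored actions, so it is in the map. Hence a route always exists, and its length is the true distance to $S\setminus Y$. Every iteration explores an action, so the algorithm reaches a goal state.

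## A Lower Bound for Uninformed Search Algorithms

A **ladder** has states $1,\dots,n$, start state $1$, and goal state $n$. Its actions are the forward actions $(i,i+1)$, the action $(n,1)$, and some backward actions $(i,j)$ with $1\le j<i\le n-1$. With all backward actions present, this is the example of [Koenig and Simmons, 1993a].

Give the backward action $(i,j)$ the weight $i-j+1$. Each of its executions has to be made up for by $i-j$ forward steps. An agent that executes it $m_{ij}$ times therefore reaches the goal after

$$
n-1+\sum_{(i,j)} m_{ij}\,(i-j+1)\tag{2}
$$

steps. There are $n-b$ possible backward actions of weight $b$. We include the $k$ heaviest ones, or all of them if there are fewer than $k$.

Run a deterministic algorithm and assign the action names as it proceeds. Whenever it explores an action, let that action be a backward one unless none is left in the current state. This defines a fixed domain in which every $m_{ij}$ is at least 1 by the time the goal is reached.

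For a randomized algorithm, assign the names uniformly at random in each state. The actions of a state are then explored in a uniformly random order, so each backward action precedes the forward action with probability $1/2$. With (2), we obtain the following result.

**Theorem 1** *Consider domains with $n$ states, at most $e$ actions, and no duplicate actions or self-loops. Every deterministic uninformed algorithm needs at least $V(n,e)$ steps in some such domain, even if it knows $n$ and $e$. Every randomized one needs at least $(V(n,e)+n-1)/2$ expected steps in some such domain.*

## Worst-Case Complexity of the Greedy Algorithm

We first describe the length of a run in terms of distances. We then bound it for each of the two cases of (1).

### Counting the Steps

Fix a run that starts in a non-goal state and takes $T$ steps. Discard all states that are never visited and all actions that are never executed. One goal state and $N\le n-1$ non-goal states remain.

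The **last action** of a non-goal state is the one explored last. The state is **open** until this action has been executed, and **closed** afterwards. Let $x_1,\dots,x_N$ be the non-goal states in the order in which they close. Let $t_i$ be the step that closes $x_i$, and let $y_i$ be the head of the last action of $x_i$. We refer to the index $i$ as a **stage**.

Put $X_i=\{x_1,\dots,x_i\}$ and $X_0=\emptyset$. Let $h_i(v)$ be the distance from $v$ to a state outside $X_i$, using only the remaining actions. It is finite because the run ends in the goal state. We use three facts.

- **(F1)** We have $h_0\le h_1\le\cdots$, and $h_i=0$ outside $X_i$. The sorted values of $h_i$ on $X_i$ begin with 1 and rise in steps of at most 1.
- **(F2)** Every step taken from an open state is an exploration.
- **(F3)** Let $f$ be an action with head $v$, and let $X_j$ be the set of closed states just after $f$ is explored. The route that follows has length $H(f)=h_j(v)$. Its final state is open, and its other states are closed. (For the action into the goal state, there is no route and $H(f)=0$.)

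Only (F3) needs an argument. The final state of the route is open because an exploration follows there. The other states are in $Y\subseteq X_j$. So the route has length at least $h_j(v)$. It has length at most $h_j(v)$ because it is a shortest path to $S\setminus Y$.

In particular, $H(f)\le h_{i-1}(v)$ if $f$ is explored before $t_i$. We call $1+H(f)$ the **cost** of $f$, so that $T$ is the sum of all costs.

Let $\delta_i=h_i-h_{i-1}$ and $a_i=\delta_i(y_i)$. Stage $i$ **jumps** if $a_i>0$, that is, if closing $x_i$ lengthens the route that follows. Jumps are the main obstacle to an exact bound. A jump has **type I** if no state of $X_{i-1}$ has an action that leaves $X_i$, and **type II** otherwise. Jumps have the following properties.

- **(J1)** We have $y_i\in X_{i-1}$. Some $p\in X_{i-1}$ has an action to $x_i$, has no action that leaves $X_i$, and satisfies $a_i\le h_i(p)-1$.
- **(J2)** For type I, $\delta_i=1$ on all of $X_i$. Moreover, after first visiting $x_i$ and before $t_i$, the agent explores an action that enters $X_i$ from outside.
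- **(J3)** For type II, $h_{i-1}$ takes the value 1 at least twice.

For (J1), note that $\delta_i=0$ outside $X_i$ and that $y_i\ne x_i$. Take a shortest path from $y_i$ out of $X_{i-1}$, and let $p$ be its last state in $X_{i-1}$. If $p$ had an action leaving $X_i$, then $a_i$ would be 0. Hence the path ends in $x_i$, and $h_i(y_i)\le h_{i-1}(y_i)-1+h_i(p)$.

For (J2), every path out of $X_i$ passes through $x_i$, which therefore has an action leaving $X_i$. This gives $\delta_i=1$ on $X_i$. That action is not the last action of $x_i$, so the agent leaves $X_i$ and returns before $t_i$. The returning step is an exploration by (F2).

For (J3), one such state is $p$. Another is a state of $X_{i-1}$ with an action leaving $X_i$.

### Any Number of Actions

We show that $T\le\binom{N+2}3$, which is at most $(n^3-n)/6$.

Give every ordered pair of distinct non-goal states an **allowance**. For $j<l$, the pair $(x_l,x_j)$ gets $1+h_{l-1}(x_j)$. The pair $(x_j,x_l)$ gets 1 if $h_{l-1}(x_j)=1$, and 0 otherwise. Define the following non-negative quantities.

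- $W_l$ is the total allowance of the pairs, in both orders, formed by $x_l$ and a state of $X_{l-1}$.
- $R$ is the total allowance of the pairs that are not actions.
- $c_i$ is the sum of $\delta_i(v)$ over all actions $(z,v)$ that have $z\notin X_i$ and are explored before $t_i$.

Let $j<l$. An action $(x_j,x_l)$ costs 1, which is its allowance. An action $(x_l,x_j)$ costs its allowance plus $a_l$ if it is the last action of $x_l$. Otherwise it costs its allowance minus $\sum_i\delta_i(x_j)$, where the sum is over the $i<l$ for which it is explored before $t_i$. The action into the goal state costs 1. Therefore

$$
T=1+\sum_{l=2}^N W_l+\sum_i a_i-\sum_i c_i-R.
$$

Put $m=l-1$, and let $\lambda$ be the number of states with $h_m=1$. By (F1), the values of $h_m$ sum to at most $\binom{m+1}2-\frac12(\lambda-1)(2m-\lambda)$. Since $W_l=m+\lambda+\sum_v h_m(v)$, the integer $\sigma_l=\binom{l+1}2-W_l$ satisfies

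$$
\sigma_l\ge\tfrac12(\lambda-1)(2m-\lambda-2)\ge0.
$$

In particular, $\sigma_l\ge1$ if $\lambda\ge2$ and $l\ge4$. Substitution gives

$$
T=\binom{N+2}3+\sum_i a_i-\Big(\sum_i c_i+\sum_l\sigma_l+R\Big).\tag{3}
$$

It remains to pay for every jump out of the terms in parentheses, using nothing twice.

A jump of type I has $a_i=1\le c_i$ by (J2).

For a jump of type II, take $p$ from (J1) and put $h=h_i(p)\ge2$. Let $p=p_0,p_1,\dots,p_h$ be a shortest path out of $X_i$. The $h-2$ pairs $(p,p_2),\dots,(p,p_{h-1})$ are not actions, so none of them ends in $x_i$. Each has allowance at least 1. This is clear if the second state closes before $p$. If the second state is some $x_l$ that closes after $p$, then $l<i$, and the action $(p,x_i)$ gives $h_{l-1}(p)=1$.

These pairs contribute at least $a_i-1$ to $R$. No other stage uses them, because $p$ determines $i$: among the successors of $p$, the state $x_i$ closes last.

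One unit remains to be paid. By (J3), $i\ge3$, and $\sigma_i$ pays the unit if $i\ge4$. If $i=3$, then $h_2(x_1)=h_2(x_2)=1$. Stages 1 and 2 do not jump, by (J1) and $\delta_2(x_1)=0$, so $c_1$ and $c_2$ are unused. Suppose that $c_1=0$. Then no action into $x_1$ is executed before $t_1$. Hence $x_1$ is the start state and has a single action, and this action leaves $X_2$. The state $x_2$ is therefore first entered from outside $X_2$, which gives $c_2\ge1$. So $c_1+c_2$ pays the unit, and the bound follows.

### A Limited Number of Actions

Now let $k<\binom{n-1}2$. Take $w$ from (1) and define

$$
\mu=n-w-1\ge1,\qquad \varphi(t)=\max(t-\mu,0),\qquad \Phi(m)=\sum_{t=1}^m\varphi(t).
$$

An action is **discovering** if its exploration leads to a state not visited before, and **ordinary** otherwise. Exactly $N$ actions are discovering, and each costs 1. At most $k$ actions are ordinary, because each of the $n-N$ states of $S\setminus X_N$ has an action that is never executed. We will prove that

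$$
\sum_{f\text{ ordinary}}\big(H(f)-\mu\big)\le\sum_{i=1}^N\Phi(i-1).\tag{4}
$$

The right side is at most $\binom{n-\mu}3=\binom{w+1}3$. Thus (4) implies

$$
T\le n-1+k(\mu+1)+\binom{w+1}3=V(n,e).
$$

Give the action $f=(x_l,v)$ the **budget** $\beta(f)=\varphi(h_l(v))$ if it is the last action of $x_l$, and $\beta(f)=\varphi(h_{l-1}(v))$ otherwise. Then

$$
\mu+\beta(f)\ge\max\big(\mu,\;h_{l-1}(v),\;H(f)\big).\tag{5}
$$

Let $\varepsilon_i$ be the total budget of the actions of $x_i$, minus $\Phi(i-1)$.

We record unspent budget with labeled **tokens**. A discovering action gets one token for each integer in $(\mu,\,\mu+\beta(f)]$. An ordinary action gets one for each integer in $(H(f),\,\mu+\beta(f)]$. The left side of (4) is the total budget minus the number of tokens. It therefore suffices to find at least $\sum_i\varepsilon_i$ tokens.

Call $X_i$ a **chain** if $h_i$ takes each of the values $1,\dots,i$. When discussing a chain $X_i$, we write $v_j$ for its state with $h_i(v_j)=j$. Only $v_1$ has actions that leave $X_i$. For $j\ge2$, the state $v_j$ has the **descending** action $(v_j,v_{j-1})$ and no other action to a state of smaller index. In particular, this is the only action of $v_i$.

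**Step 1: Stages with positive excess.** We claim that $\varepsilon_i\le1$ for all $i$. If $\varepsilon_i=1$, we call the stage **critical**. We also claim that a critical stage jumps, that it has $i>\mu$, and that $X_i$ is a chain with the following properties.

- For type I, $x_i=v_1$.
- For type II, $y_i=v_i$ and $x_i=v_r$ with $2\le r<i$. Moreover, $i\le\mu+3$. If $i=\mu+3$, then $r=i-1$ and the action $(x_i,v_{r-1})$ has budget 1.

Put $m=i-1$. If the stage does not jump, then (F1) gives $\varepsilon_i\le0$.

For type I,

$$
\varepsilon_i\le\Big[\sum_{v\in X_m}\varphi(h_m(v))-\Phi(m)\Big]+\Big[\varphi(h_m(y_i)+1)-\varphi(h_m(y_i))\Big].
$$

The first bracket is at most 0. The second is at most 1, and is 0 if $i\le\mu$. If $X_m$ is not a chain, then $h_m\le m-1$. The brackets are then at most $\varphi(m-1)-\varphi(m)$ and $\varphi(m)-\varphi(m-1)$, respectively, so $\varepsilon_i\le0$. If $X_m$ is a chain, then (J2) shows that $X_i$ is a chain with $x_i=v_1$.

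For type II, (F1) and (J3) show that the sorted values of $h_m$ on $X_m\setminus\{y_i\}$ are termwise at most $1,\dots,m-1$. The actions of $x_i$ other than its last one thus have total budget at most $\Phi(m-1)$. Hence

$$
\varepsilon_i\le\varphi(h_i(y_i))-\varphi(m)\le1.
$$

If $\varepsilon_i=1$, then those actions have total budget exactly $\Phi(i-2)$, and $h_i(y_i)=i>\mu$. So $X_i$ is a chain with $y_i=v_i$. We have $x_i\ne v_i$ by (J1), and $x_i\ne v_1$ because the type is II.

Suppose in addition that $i\ge\mu+3$, so that $\varphi(i-2)>0$. Then one of those actions must have a head with $h_m=i-2$. The possible heads are $v_{r-1}$, where $h_m\le r-1$, and the states $v_j$ with $r<j<i$, where $h_m\le j-r\le i-3$. So $r=i-1$, and $(x_i,v_{r-1})$ is the only such action. Its budget $\varphi(i-2)$ equals $\Phi(i-2)$ only if $i=\mu+3$, and then it is 1.

**Step 2: Critical stages of type I.** Let $i^*$ be the last critical stage of type II, or 0 if there is none. Every critical stage $i>i^*$ takes one token as follows.

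By (J2), an action $g$ that enters $X_i$ from outside is explored before $t_i$ and after the first visit to $x_i=v_1$. Let $v_j$ be its head. Then $H(g)\le h_{i-1}(v_j)=j-1$.

- If $g$ is ordinary or $j>\mu$, then $g$ has a token labeled $j$ by (5). The stage takes it.
- Otherwise $j\le\mu$, and $v_j$ is first visited after $v_1$. So for some $s<j$, the state $v_{s+1}$ is first visited after $v_s$. The action $(v_{s+1},v_s)$ is then ordinary. It is explored before $t_i$, so its $H$-value is at most $s-1$. By (5), it has a token labeled $s<\mu$. The stage takes that token.

In both cases, the label is $h_i(v)$, where $v\in X_i$ is the head of the action. Every later jump of type I increases the distance of $v$, so no token is taken twice.

If $i^*=0$, this proves (4). From now on, let $i=i^*>0$ and $x_i=v_r$.

**Step 3: The first $i$ stages satisfy $\varepsilon_1+\dots+\varepsilon_i\le1$.** Stage $i-1$ is not critical, because $X_{i-1}$ is not a chain by (J3). By Step 1, an earlier critical stage can exist only if $i=\mu+3$, and it must then be stage $\mu+1$.

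In that case, $X_{\mu+2}=\{v_1,\dots,v_{\mu+1},v_i\}$, and $X_{\mu+1}$ is a chain with at least two states. This chain cannot contain $v_i$. Otherwise both $v_i$ and its member of smallest index would have actions leaving it. Hence $x_{\mu+2}=v_i$. The only action of this state leads to $x_i$ and has budget 0. So $\varepsilon_{\mu+2}=-\Phi(\mu+1)=-1$, which cancels $\varepsilon_{\mu+1}$.

**Step 4: One token is left after Step 2.** Suppose that none is left. This has two consequences.

- **(a)** No action with its tail in $X_i$ has a token. Its highest label would be at least $\mu$, whereas Step 2 takes only labels below $\mu$ from such actions. In particular, every ordinary action with its tail in $X_i$ has $H\ge\mu$.
- **(b)** No ordinary action that enters $X_i$ at some $v_j$ from outside, and is explored before $t_i$, has $H<j$. By (5), it would have a token labeled $j$, whereas Step 2 takes only larger labels from it.

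Call $v_r,\dots,v_i$ the upper states and $v_1,\dots,v_{r-1}$ the lower states. The only action that leaves the set of upper states is $f^*=(x_i,v_{r-1})$. Since $y_i=v_i$, it is explored at some time $\tau<t_i$.

For $r\le s<i$, the descending action $(v_{s+1},v_s)$ is explored before $t_i$. By Step 1, it has $H\le s-r\le i-1-r<\mu$. By (a), all these actions are discovering. So the upper states are first visited in the order $v_i,\dots,v_r$, all before $\tau$.

Between $\tau$ and $t_i$, the agent returns to the upper states through some action $g=(z,v_j)$. If $z\notin X_i$, then this step is an exploration by (F2). The action is then ordinary and has $H(g)\le j-r<j$, contrary to (b). Hence $z$ is a lower state. It has at least two actions, namely $g$ and one that descends or leaves $X_i$. So it is visited at least twice while open.

Consider the first moment at which the agent revisits an open lower state, say $v_b$. This happens before $t_i$, and every lower state that is closed at this moment has a single action. Let $f$ be the most recently explored action. Its head is $v_b$ or a closed state, so $f$ is ordinary.

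The route after $f$ passes only through closed states before it reaches $v_b$. It cannot start at an upper state, because $x_i$ is open. So it starts at a lower state $v_s$ and descends, and $H(f)=s-b<s$. By (b), the tail of $f$ is in $X_i$. By (a),

$$
\mu\le s-b\le r-2\le i-3\le\mu.
$$

Thus $i=\mu+3$, $r=i-1$, $s=r-1$, and $b=1$. The states $v_2,\dots,v_{r-1}$ are closed on this route and so have one action each. Consequently $z=v_1$.

By Step 1, $f^*$ has budget 1. By (a), it has no token, so it is ordinary and $H(f^*)=\mu+1=r-1$. All lower states are therefore closed at time $\tau$, and the later execution of $g$ is part of a route. This route ends at the head of $g$, because it is a shortest path and $v_1$ has a successor outside $X_i$. So the head of $g$ is open at that time.

The upper states are $x_i$ and $v_i$. The state $v_i$ has one action and was visited before $\tau$, so it is closed. Hence $g=(v_1,x_i)$. This action is ordinary, because $(v_i,x_i)$ is discovering. It has $H(g)=0$, because it is explored before $t_i$. This contradicts (a).

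A token is therefore left, and by Step 3 it pays for the first $i^*$ stages. This completes the proof of (4). Together with the preceding subsection and Theorem 1, we have our main result.

**Theorem 2** *Let $e\ge n\ge2$. In every domain with $n$ states, at most $e$ actions, and no duplicate actions or self-loops, the greedy algorithm reaches a goal state within $V(n,e)$ steps, however ties are broken. Hence $V(n,e)$ is exactly the optimal worst-case complexity of deterministic uninformed search on these domains. If the number of actions is not restricted, the optimum is exactly $(n^3-n)/6$.*

### Self-Loops and Duplicate Actions

Suppose that self-loops are permitted. Adding one to every non-goal state of the full ladder raises the lower bound by $n-1$.

For the upper bound, (F1) to (F3) still hold, and each self-loop adds 1 to the right side of (3). Reserve the word "jump" for stages whose last action is not a self-loop. Jumps are paid for as before, where the case $i=3$ ignores a possible self-loop of $x_1$.

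If the last action of $x_i$ is a self-loop, then $a_i=h_i(x_i)$. When $a_i\ge3$, a shortest path from $x_i$ out of $X_i$ yields $a_i-2$ pairs $(x_i,v)$ that have positive allowance and are not actions. No jump uses them, since this $x_i$ has no action leaving $X_i$ and so never plays the role of $p$. Thus each self-loop adds at most 3 to the bound.

If duplicate actions are permitted as well, the problem is much simpler. The $N$ discovering actions cost 1 each, and the at most $k$ others cost at most $N$ each. A ladder with $k$ copies of the action $(n-1,1)$ matches this bound.

**Theorem 3** *If self-loops are permitted but duplicate actions are not, the optimal worst-case complexity of deterministic uninformed search for $n$ states exceeds $(n^3-n)/6$ by at least $n-1$ and at most $3(n-1)$. If both are permitted, the optimum for $n$ states and at most $e$ actions is $(n-1)(e-n+1)$. The greedy algorithm satisfies both upper bounds.*

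## Worst-Case Complexity of Q-Learning

We now compare the optimum with the Q-learning algorithm of [Koenig and Simmons, 1993a]. It has zero initial values, reward $-1$, learning rate 1, and a discount factor $\gamma\in(0,1]$. Every Q-value has the form $-(1+\gamma+\dots+\gamma^{q-1})$ for an integer $q\ge0$, and we work with these integers.

Let $u(s)$ be the smallest value $q(s,v)$ among the actions of $s$. In state $s$, the algorithm executes an action $(s,v)$ of smallest value and sets $q(s,v):=1+u(v)$. By induction, no value ever decreases, and every action satisfies

$$
q(s,v)\le1+u(v)\tag{6}
$$

at all times.

**Upper bound.** We start from a telescoping argument that goes back to [Koenig and Simmons, 1993b]. Let $D(v)$ be the distance from $v$ to a goal state. Goal states keep $u=0$, so (6) gives $q(s,v)\le1+D(v)$. A step from $s$ to $v$ increases the sum of all values by $1+u(v)-u(s)$ and leaves $u(v)$ unchanged. After $t$ steps, the sum is therefore $t$ plus the $u$-value of the current state. Hence the run ends, and its length is the final sum of the values.

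Every distance from 0 to $D(v)-2$ occurs, so

$$
q(s,v)\le3+\big|\{z\ne s: D(z)\le D(v)-2\}\big|.
$$

Each counted triple $(s,v,z)$ consists of distinct states and satisfies $D(s)\le D(v)+1$. Order any three states by distance. If $v$ is the highest, then $z$ is the lowest or the middle one. Otherwise $v$ is the middle one and $z$ is the lowest. The second possibility needs a gap of at least 2 between the top two distances, and the third needs a gap of at most 1. So any three states give at most two triples. The run takes at most $3n(n-1)+2\binom n3\le n^3/3+2n^2$ steps.

**Lower bound.** Take the ladder with all backward actions. In state $i$, break ties in the order $(i,i-1),(i,i-2),\dots,(i,1),(i,i+1)$. Then the following holds.

$(*)$ Whenever the agent selects $(j,j+1)$, every backward action of $j$ has value at least $u(j)+1$.

Let phase $F$ last from the first arrival in state $F$ until the first execution of $(F,F+1)$. During this phase, the agent executes $(F,F-1),\dots,(F,1)$ in this order and returns to $F$ after each of them.

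We claim that $u(j)\ge F-j$ once the agent has returned after executing $(F,j)$. We use induction on $F$ and, within a phase, downward induction on $j$. On its way back, the agent executes $(j,j+1)$. At that time, $u(j)\ge F-1-j$ by the previous phase, and $u(j+1)\ge F-1-j$ by the previous return. (Both are trivial for $j=F-1$.) The backward actions of $j$ have value at least $F-j$ by $(*)$, and the update gives the forward action such a value as well. This proves the claim.

Consider the last phase, $F=n-1$, and let $2\le i\le n-2$. After the return that follows $(F,i)$, we have $u(i)\ge n-1-i$. The action $(F,i-1)$ then forces another execution of $(i,i+1)$. By $(*)$, every backward action of $i$ ends with value at least $n-i$. The same holds for $i=n-1$, whose backward actions are all executed.

By (6), $u(j)\le u(i)+i-j$ for $j<i$. So one execution of $(i,j)$ raises its value by at most its weight $b=i-j+1$, and the action is executed at least $\lceil(n-i)/b\rceil$ times. For fixed $b$, the number $a=n-i$ ranges over $1,\dots,n-b$. By (2), the number of steps is at least

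$$
n-1+\sum_{b=2}^{n-1}b\sum_{a=1}^{n-b}\Big\lceil\frac ab\Big\rceil
=n-1+\sum_{r\ge1}\sum_{b\ge2}b\,\max(n-rb,0).
$$

The terms with $r=1$, together with $n-1$, sum to $(n^3-n)/6$. The term with $r=b=2$ is positive for $n\ge5$. For each fixed $r$, the inner sum is $n^3/(6r^2)+O(n^2)$. All terms are non-negative and $\sum_r r^{-2}=\pi^2/6$, which gives our last result.

**Theorem 4** *On domains with $n$ states and no duplicate actions or self-loops, the worst-case complexity of the Q-learning algorithm above lies between $(\pi^2/36-o(1))\,n^3$ and $n^3/3+2n^2$. It is strictly larger than the optimum $(n^3-n)/6$ for every $n\ge5$.*

## Conclusion

For state spaces without duplicate actions or self-loops, the worst-case complexity of deterministic uninformed search is exactly $V(n,e)$. The greedy algorithm attains it for all $n$ and $e$ without knowing either. Measured in the number of states, Q-learning has the optimal order of growth, but asymptotically needs between $\pi^2/6\approx1.64$ and 2 times as many steps. This comparison concerns worst cases, and we do not claim that the greedy algorithm is faster in every domain.

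Three quantities remain undetermined: the leading coefficient for Q-learning, the linear term of the optimum when self-loops are permitted, and the optimum for randomized algorithms. By Theorem 1, randomization can save at most a factor of two.

## References

Ahlgren, Katherine; Bernhard, Lorraine; Hoganson, Annemily; and Neidinger, Dana. Sharp bounds for the directed postman problem. Project report, Illinois Geometry Lab, University of Illinois.

Albers, Susanne and Henzinger, Monika R. 2000. Exploring unknown environments. *SIAM Journal on Computing* 29(4):1164–1188.

Deng, Xiaotie and Papadimitriou, Christos H. 1999. Exploring an unknown graph. *Journal of Graph Theory* 32(3):265–297.

Fleischer, Rudolf and Trippen, Gerhard 2005. Exploring an unknown graph efficiently. In *Proceedings of the European Symposium on Algorithms.*

Koenig, Sven and Simmons, Reid G. 1993a. Exploration with and without a map. In *AAAI Workshop Technical Report WS-93-06.*

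Koenig, Sven and Simmons, Reid G. 1993b. Complexity analysis of real-time reinforcement learning. In *Proceedings of the AAAI.*

Koenig, Sven and Simmons, Reid G. 1996. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning* 22:227–250.

Koenig, Sven and Smirnov, Yury 1996. Graph learning with a nearest neighbor approach. In *Proceedings of the Conference on Computational Learning Theory.* 19–28.

Kwek, Stephen 1997. On a simple depth-first search strategy for exploring unknown graphs. In *Proceedings of the Workshop on Algorithms and Data Structures.*

Watkins, Christopher J. 1989. *Learning from Delayed Rewards.* Ph.D. Dissertation, King's College, Cambridge University.
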